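# Nondegenerate Gradient Noise Lets Merged LoRA Checkpoints Approach Full Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) keeps every checkpoint at rank at most $r$, however long it trains. We prove that signed linear combinations of the checkpoints of one ordinary run escape this limit, even for $r=1$. We assume SGD training, with gradient noise of bounded kurtosis whose covariance dominates a Kronecker product $S$. Error is measured in the norm defined by $S$.

**(a) Any architecture.** Suppose the Frobenius norms and $S$-norms of the adapters stay comparable. Then, with high probability, the span of $K$ checkpoints approximates every update of bounded norm with squared error $O(1/K)$. The error is $O(1/K^2)$ for updates in the noise ellipsoid.

**(b) Optimal rates.** Assume also weight decay, bounded and nonvanishing adapters, a matching upper bound on the noise, and a polynomial spectrum. Then the span is within a constant factor of the best $K$-dimensional subspace, in the worst case over targets.

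**(c) Convex losses.** For one adapted matrix and a convex, Lipschitz, smooth loss, we prove the required behavior of the run, given a small step size and a small generic weight decay. After $N$ steps, the best merge has excess risk $O(\log^2N/K)$ over full fine-tuning.

The bounds concern the optimal coefficients, and their constants grow as the step size shrinks.

## 1 Introduction

LoRA (Hu et al., 2022) fine-tunes a weight matrix through an update $W=BA$ of rank at most $r$. This saves memory but imposes an error floor when the task needs a higher rank. The usual remedies raise the rank or change the training algorithm.

An experiment of Liu et al. (2025) suggests a third remedy. Their method, Linear Combination of Saved Checkpoints (LCSC), searches over signed combinations of the checkpoints of one run. For LoRA it combines the products $B_tA_t$. In consistency training on ImageNet-64, LoRA fine-tuning moved FID from 15.75 to 15.14, while merging the LoRA checkpoints gave 4.90. More broadly, they propose that merging finds good models that training cannot reliably reach. Their theory treats the exponential moving average (EMA) and leaves open how good the best combination is.

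For LoRA the question is sharp, because matrices of higher rank are provably out of reach of training. A sum of $K$ checkpoints can have rank $rK$, but this does not imply that it can approach any particular matrix. The checkpoints are dependent and may cluster around one point, and the optimizer sees the gradient only through two thin projections. Indeed, without noise the whole span can have rank at most $r$.

We show that minibatch noise removes this obstruction. Both factors are updated from the same minibatch, so their product contains a term that is quadratic in the gradient. Under the noise assumptions of Sec. 3.1, this term has nondegenerate variance in every direction that $S$ sees.

**This has three consequences.**

- *(a) No rank floor.* Consider an SGD run whose adapters have comparable Frobenius norms and $S$-norms. Its checkpoints approximate all updates simultaneously, at a rate that depends on $\operatorname{tr}S$ rather than on the matrix dimensions. The loss need not be convex and the run need not converge.
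- *(b) An optimal basis.* With weight decay, a stable run, two-sided noise bounds and a polynomial spectrum, no $K$ matrices achieve a better worst-case rate. On the noise ellipsoid the exponent is twice that of an isotropic Gaussian basis.
- *(c) An end-to-end guarantee.* For the convex losses of Sec. 4.3, no assumption on the trajectory is needed, and the best merge approaches the unconstrained minimum.

**Outline.** Sec. 2 reviews related work. Sec. 3 identifies the mechanism and shows where simpler merging rules fail. Sec. 4 states the main results, and Sec. 5 discusses their limits. All proofs are in App. A.

## 2 Background and Related Work

**Theory of LoRA.** Jang et al. (2024) and Kim et al. (2025) study when LoRA finds a global minimizer, in regimes where a minimizer of low enough rank exists. We treat the opposite regime.

**Raising the Rank During Training.** ReLoRA (Lialin et al., 2024), Chain of LoRA (Xia et al., 2024) and BoostLoRA (Anantha et al., 2026) train a sequence of adapters. RAC-LoRA (Malinovsky et al., 2024) repeatedly resamples one factor. It provably reaches stationary points of the full objective, with a slowdown of $n/r$ for isotropic sketches of $n$ columns. All of these modify training. We leave training unchanged and require a search over $K$ scalars afterwards.

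**Checkpoint Merging.** Scieur et al. (2016) and Luner and Grimmer (2024) analyze extrapolation of gradient descent iterates. Zhou et al. (2026) study merged checkpoints in pre-training. These works have no rank constraint. Sun et al. (2024) point out that averaging LoRA factors differs from averaging their products.

**Random Subspaces.** Li et al. (2018) and Albert et al. (2025) train coefficients on fixed random bases. Approximation rates for independent random vectors are well understood (Bach, 2017; Hinrichs et al., 2021). Our vectors come from a nonconvex stochastic recursion, so those results do not apply.

**Borrowed Tools.** The quadratic term of the LoRA step appears in Hayou et al. (2024). Tastan et al. (2025) treat it as an artifact and remove it by alternating updates. We bound it from below by decoupling, as in Costello et al. (2006). We also use small-ball estimates (Mendelson, 2015) and the elliptical potential argument (Abbasi-Yadkori et al., 2011). The Kronecker model of gradient covariance follows Martens and Grosse (2015).

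## 3 Theoretical Motivation

### 3.1 Analysis Framework

**Training.** Let $W=(W^l)_l$ collect the updates of the adapted matrices, which we call modules. Each is a product $W^l=B^lA^l$ with inner dimension $r\ge1$. Products and transposes are taken module by module, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

The risk is $F(W)=\mathbb E\,\ell(W;z)$, and $W=0$ is the base model. *Full fine-tuning* means minimizing $F$ without the rank constraint. Write $g=\nabla_W\ell(W;z)$, and let $G_t$ be its mean at $W_t$ over $b$ fresh independent samples. We consider updates

$$B_{t+1}=\bar B_t-\eta_tG_tA_t^\top,\qquad A_{t+1}=\bar A_t-\eta_t'B_t^\top G_t,\tag{1}$$

where $\bar B_t,\bar A_t,\eta_t,\eta_t'$ are determined by the history $\mathcal F_t$. This includes momentum, weight decay, schedules and unequal step sizes. *Plain SGD with weight decay* $\lambda$ is the case $\eta_t=\eta_t'=\eta$ and $(\bar B_t,\bar A_t)=(1-\eta\lambda)(B_t,A_t)$.

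**Noise.** Fix a nonzero positive semidefinite operator $S$ on the space of updates. Let $s_1\ge s_2\ge\cdots$ be its eigenvalues and $E_j$ an orthonormal eigenbasis. Define

$$\|W\|_S^2=\sum_js_j\langle W,E_j\rangle^2,\qquad \|W\|_{S^{-1}}^2=\sum_j\frac{\langle W,E_j\rangle^2}{s_j},\qquad \omega_t=\min_l\|W_t^l\|_S.$$

The second norm is infinite outside the range of $S$. Its unit ball is the *noise ellipsoid*. We assume one of the following at every $W$ that the run can visit.

**Assumption A (any architecture and loss).** The batch size is $b\ge2$, and $\|Z\|_S^2=\sum_l\|P_l^{1/2}Z^lQ_l^{1/2}\|_F^2$ for some $P_l,Q_l\succeq0$. There is $\kappa\ge3$ such that $\tilde g=g-\mathbb Eg$ satisfies, for all $Z$,

$$\mathbb E\langle Z,\tilde g\rangle^2\ge\|Z\|_S^2,\qquad \mathbb E\langle Z,\tilde g\rangle^4\le\kappa\big(\mathbb E\langle Z,\tilde g\rangle^2\big)^2.$$

In this case set $\tau=\eta^2/(5b)$ and $p=1/(16\kappa^2)$.

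**Assumption B (one dense layer, arbitrary $S$).** There is one module, $b\ge1$, and $\ell=\frac12(f(W;x)-y)^2$. The feature $\Phi=\nabla_Wf(W;x)$ has rank at most one, as it does for a dense layer applied once per example. The density of $y$ given $x$ is at most $1/\nu$, and $\mathbb P(|\langle\Phi,Z\rangle|\ge\|Z\|_S)\ge3/4$ for all $Z$. In this case set $\tau=\eta^2\nu^2/(64b^2)$ and $p=1/4$.

Assumption A only asks the covariance to dominate a Kronecker product. Assumption B needs no Kronecker structure. Neither linearizes the network.

### 3.2 One LoRA Step Excites Every Direction

Multiplying the two updates in (1) gives

$$W_{t+1}=\bar B_t\bar A_t-\eta_tG_tA_t^\top\bar A_t-\eta_t'\bar B_tB_t^\top G_t+\eta_t\eta_t'\,G_tW_t^\top G_t.\tag{2}$$

For an $m\times n$ module, the two middle terms lie in a subspace of dimension at most $r(m+n)$ that is fixed by the history. The last term has no such restriction.

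**Theorem 3.1.** *Suppose Assumption A or B holds and $\eta_t,\eta_t'\ge\eta$. Then for every $\mathcal F_t$-measurable $Z$,*

$$\mathbb P\big(|\langle Z,W_{t+1}\rangle|\ge\tau\,\omega_t\|Z\|_S\ \big|\ \mathcal F_t\big)\ge p.$$

So whichever direction the earlier checkpoints have missed, the next one has a fixed chance of a definite component along it.

### 3.3 Limits of Simpler Merging Rules

Merging the two factors separately gives rank at most $r$. So does merging products when one factor is frozen. Noise and signed coefficients are also needed, in the following sense.

**Theorem 3.2.** *Consider one module.*

*(a) Let $F(W)=\frac12\|W-I_n\|_F^2$ with $n>r$. Run plain SGD with exact gradients from $B_0=0$ and any $A_0$. Then every linear combination $W$ of the iterates has $F(W)\ge(n-r)/2$.*

*(b) Let $\bar W$ have rank $r$ and smallest nonzero singular value $\varsigma$. Let $\Pi,\Pi'$ project onto the orthogonal complements of its column and row spaces. If the checkpoints $W_{t_k}$ lie within $h\le\varsigma/2$ of $\bar W$ in operator norm, then*

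$$\Big\|\Pi\sum_k\alpha_kW_{t_k}\Pi'\Big\|_{\rm op}\le\frac{2h^2}{\varsigma}\|\alpha\|_1.$$

On such a plateau, EMA and other convex averages move only $O(h^2)$ in the missing directions. Moving a constant distance requires $\|\alpha\|_1=\Omega(h^{-2})$. For coefficients summing to one, this forces large negative mass.

## 4 Main Results

### 4.1 The Search Space

Fix any times $1\le t_1<\cdots<t_K$, and suppose that both step sizes are at least $\eta$ at each step $t_k-1$. The search space is

$$\mathcal V=\Big\{\sum_{k=1}^K\alpha_kB_{t_k}A_{t_k}:\alpha\in\mathbb R^K\Big\}.$$

As in LCSC, all modules share one coefficient vector. LCSC also requires the coefficients to sum to one. We meet this by counting the base model as a checkpoint and giving it the remainder.

We say that $\mathcal V$ has **resolution** $\varepsilon$ if every $W$ satisfies

$$\min_{V\in\mathcal V}\|W-V\|_S^2\le5\sum_{j:\,s_j>0}\min\Big\{s_j,\frac{\varepsilon^2}{s_j}\Big\}\langle W,E_j\rangle^2.$$

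In particular,

$$\min_{V\in\mathcal V}\|W-V\|_S^2\le5\min\big\{\varepsilon\|W\|_F^2,\ \varepsilon^2\|W\|_{S^{-1}}^2\big\}.\tag{3}$$

The target $W$ may have any rank and may depend on the run. It can be the result of full fine-tuning on the same data, or the optimum of a metric other than the training loss.

### 4.2 Approximation Guarantees

**Theorem 4.1.** *Suppose Assumption A or B holds, and fix $\chi>0$. With probability at least $1-e^{-pK/16}$, the following is true. If all $\omega_{t_k-1}$ are positive and*

$$\frac1K\sum_{k=1}^K\frac{\|W_{t_k}\|_F^2}{\omega_{t_k-1}^2}\le\chi^2,\tag{4}$$

*then $\mathcal V$ has resolution*

$$\varepsilon=\frac{32}{pK}\Big(\operatorname{tr}S+\frac{\chi}{\tau}\sqrt{\frac{\operatorname{tr}S}{p}}\Big).$$

By (3), the squared error is $O(1/K)$ on the Frobenius ball and $O(1/K^2)$ on the noise ellipsoid. Condition (4) holds whenever the adapters stay bounded and each $S$-norm stays away from zero. The bound does not involve the rank or the spacing of the checkpoints.

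Weight decay gives a rate that adapts to the spectrum. Put

$$\gamma(\varepsilon)=\sum_j\log(1+s_j^2/\varepsilon^2),$$

and let $\bar s_K$ be the solution of $\gamma(\bar s_K)=pK/32$.

**Theorem 4.2.** *Suppose Assumption A holds and $(\mathbb E\langle Z,g\rangle^4)^{1/4}\le\sigma\|Z\|_S$ for all $W,Z$. Run plain SGD with weight decay $0<\lambda\le1/\eta$ from $B_0=0$. Suppose $K\ge16/p$ and $(1-\eta\lambda)^{t_1}\le\sigma^2\bar s_K/\lambda^2$. Fix $R,\rho>0$ and $\delta\in(0,1)$.*

*With probability at least $1-\delta-e^{-pK/16}$, the following is true. If $\|A_t\|_F,\|B_t\|_F\le R$ for all $t\le t_K$ and $\omega_{t_k-1}\ge\rho$ for all $k$, then $\mathcal V$ has resolution*

$$\varepsilon=\max\Big\{1,\frac{4\sigma^2R^2\sqrt{s_1}}{\lambda^2\tau\rho\sqrt{p\delta}}\Big\}\,\bar s_K.$$

*Moreover, suppose $s_j\le\psi(j):=C_0j^{-a}\log^c(j+1)$ with $a>1$ and $c\ge0$. Then $\bar s_K\le C\psi(K)$, where $C$ depends only on $a,c,p$.*

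Under these noise bounds, the faster rate in (3) applies to regularized full fine-tuning. A stationary point of $F+\frac{\lambda'}2\|\cdot\|_F^2$ satisfies $W=-\nabla F(W)/\lambda'$, and hence $\|W\|_{S^{-1}}\le\sigma/\lambda'$.

We compare these rates with three alternatives.

**Theorem 4.3.**

*(a) (Any subspace.) Suppose $s_{K+1}>0$. For every subspace of dimension at most $K$, some $W\ne0$ has squared $S$-distance from it at least $s_{K+1}\|W\|_F^2$ and at least $s_{K+1}^2\|W\|_{S^{-1}}^2$.*

*(b) (Random basis.) Suppose $s_{9K+1}>0$. With probability at least $1-2e^{-K/2}$, the span of $K$ independent standard Gaussian updates has squared $S$-distance at least $s_{9K+1}/5$ from $E_1$.*

*(c) (Larger rank.) Take one $m\times n$ module in which $P$ and $Q$ have eigenvalues $i^{-a}$, and let $m,n\ge2k$. Then*

$$\tfrac12(2k)^{-2a}\le\sup_{\|W\|_F\le1}\ \min_{\operatorname{rank}V\le k}\|W-V\|_S^2\le(k/2)^{-2a}.$$

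Let $s_j\asymp j^{-a}$ with $a>1$. Theorem 4.2 gives errors $K^{-a}$ on the Frobenius ball and $K^{-2a}$ on the noise ellipsoid. By (a), both rates are optimal, so even checkpoints from full fine-tuning cannot form a better worst-case basis. By (b), an isotropic Gaussian basis stays at $K^{-a}$ on the noise ellipsoid.

In the setting of (c), with $a>1$ and $m,n>K$, counting pairs with $ii'\le x$ gives $s_K\asymp(\log K/K)^a$. Under the hypotheses of Theorem 4.2, the worst-case error of **$K$ rank-one checkpoints therefore has the same order as that of an ideal adapter of rank $\sqrt{K/\log K}$**.

### 4.3 Convex Losses and Use Cases

For convex losses, the conditions on the trajectory can be proved. Consider one module satisfying Assumption A, and suppose that:

- each $\ell(\cdot;z)$ is convex and nonnegative, with $\ell(0;z)\le\ell_0$ and $\|g\|_F\le\Gamma$;
- $F(W')\le F(W)+\langle\nabla F(W),W'-W\rangle+\frac\beta2\|W'-W\|_S^2$ for all $W,W'$, and $F$ has a minimizer $W^*$;
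- $B_0=0$ and $g_0:=\|\nabla F(0)A_0^\top\|_F>0$.

**Theorem 4.4.** *Under these assumptions there is $\lambda_0>0$, depending only on $\Gamma,\beta,g_0,\|A_0\|_F$, with the following property. Let $0<\lambda\le\lambda_0$ have distance $d>0$ from the set consisting of $0$ and the singular values of $\nabla F(0)$. Then there are $c,C>0$, depending only on the quantities just named and on $\ell_0,\kappa$, such that the following holds.*

*Run plain SGD with weight decay $\lambda$ and $\eta\le c$. Save $K$ checkpoints at any fixed times in $(C/\eta,N]$. With probability at least $1-N^2e^{-c/\eta}-e^{-cK}$,*

$$\min_{V\in\mathcal V}F(V)-F(W^*)\le C\min\Big\{\frac{b\,\|W^*\|_F^2}{\eta^2K},\ \frac{b^2\,\|W^*\|_{S^{-1}}^2}{\eta^4K^2}\Big\}.$$

Taking $\eta=c/(3\log N)$ gives excess risk $O(\log^2N/K)$, for every $r\ge1$ and any rank of $W^*$. The search is a convex problem in $K$ variables. The proof also supplies the constants $R$ and $\rho$ needed in Theorem 4.2.

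Two use cases follow. In both, features and pre-trained logits are bounded. Each feature vector $x$ satisfies $\mathbb E\langle v,x\rangle^4\le\kappa_0(\mathbb E\langle v,x\rangle^2)^2$ for all $v$. Every label has conditional probability at least $\pi>0$.

**(a) A softmax head.** With $m$ classes and predicted probabilities $q$, the gradient is $g=(q-e_y)x^\top$. The randomness of $y$ alone gives Assumption A, with $P=\pi(I-\mathbf1\mathbf1^\top/m)$, $Q=\mathbb Exx^\top$ and $\kappa=64\kappa_0/\pi^2$. One can take $\beta=1/\pi$.

**(b) A linearized hidden layer.** Use the logistic loss with logit correction $u^\top Wx$, where the backpropagated vector $u$ and the activation $x$ are independent. Then $g=(q-y)ux^\top$. One can take $P=\frac\pi2\mathbb Euu^\top$, $Q=\mathbb Exx^\top$, $\kappa=64\kappa_0^2/\pi^2$ and $\beta=1/(2\pi)$. The upper noise bound of Theorem 4.2 holds with $\sigma^4=4\kappa_0^2/\pi^2$. None of $\kappa,\beta,\sigma$ involves $m$ or $n$.

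## 5 Discussion and Conclusion

**Limits of the Analysis.**

- **(a)** The resolution contains the factor $1/\tau$, which is large at practical step sizes. The proof uses only the last minibatch before each checkpoint. Our bounds therefore do not predict the FID values of Liu et al. (2025).
- **(b)** Adam is not of the form (1).
- **(c)** We bound the optimal value of the search and do not analyze the evolutionary algorithm used in LCSC.
- **(d)** Optimality holds in the worst case over targets. The minimizer of the training loss might admit a faster rate.
- **(e)** Dimension can enter indirectly through the parameters. For example, $g_0$ is of order $\sqrt{r/n}\,\|\nabla F(0)\|_F$ when $A_0$ has independent Gaussian entries of variance $1/n$.

Under nondegenerate gradient noise, the rank constraint limits each LoRA checkpoint but imposes no error floor on the span of a nondegenerate run. This gives a rigorous instance of the proposal behind LCSC: merging can reach models that the training run itself can never reach.

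## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

Condition on $\mathcal F_t$ and write $W=W_t$. We may assume $\omega_t\|Z\|_S>0$.

**Case 1: Assumption A.** Split the batch into parts of sizes $b_1=\lfloor b/2\rfloor$ and $b_2=b-b_1$, so that $b_1b_2\ge2b^2/9$. Accordingly $G_t=X+Y$ with $X,Y$ independent. By (2), the quantity $\zeta(X,Y)=\langle Z,W_{t+1}\rangle$ is the sum of a function of $X$, a function of $Y$, and $\eta_t\eta_t'\Lambda(X,Y)$, where

$$\Lambda(X,Y)=\langle Z,\ XW^\top Y+YW^\top X\rangle.$$

Take independent copies $X',Y'$, and set $\tilde X=X-X'$ and $\tilde Y=Y-Y'$. Then

$$\zeta(X,Y)-\zeta(X',Y)-\zeta(X,Y')+\zeta(X',Y')=\eta_t\eta_t'\Lambda(\tilde X,\tilde Y).\tag{5}$$

*Second moment.* For independent centered vectors, $\mathbb E(x^\top My)^2=\operatorname{tr}(M^\top\Sigma_xM\Sigma_y)$. This is monotone in each covariance. The covariances of $\tilde X$ and $\tilde Y$ dominate $2b_1S/b^2$ and $2b_2S/b^2$.

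Up to these scalar factors, a lower bound therefore results from replacing module $l$ of $\tilde X,\tilde Y$ by $P_l^{1/2}N_1Q_l^{1/2}$ and $P_l^{1/2}N_2Q_l^{1/2}$. Here $N_1,N_2$ are standard Gaussian matrices, independent of each other and across modules. Put $\hat Z=P_l^{1/2}Z^lQ_l^{1/2}$ and $\hat W=P_l^{1/2}W^lQ_l^{1/2}$. Module $l$ contributes

$$\langle\hat Z,\ N_1\hat W^\top N_2+N_2\hat W^\top N_1\rangle=\sum_{i,j,i',j'}\big(\hat Z_{ij'}\hat W_{i'j}+\hat Z_{i'j}\hat W_{ij'}\big)(N_1)_{ij}(N_2)_{i'j'}.$$

Its second moment is $2\|\hat Z\|_F^2\|\hat W\|_F^2+2\langle\hat Z,\hat W\rangle^2$. Summing over modules,

$$\mathbb E\Lambda(\tilde X,\tilde Y)^2\ge\frac{4b_1b_2}{b^4}\cdot2\omega_t^2\|Z\|_S^2\ge\frac{16}{9b^2}\omega_t^2\|Z\|_S^2.$$

*Fourth moment.* Since $\kappa\ge3$, a sum of independent centered variables of kurtosis at most $\kappa$ has kurtosis at most $\kappa$. This applies to every linear form in $\tilde X$ or in $\tilde Y$. Thus $\mathbb E\Lambda^4\le\kappa\,\mathbb E_{\tilde Y}(\mathbb E_{\tilde X}\Lambda^2)^2$. The inner expectation is a sum of squares of linear forms in $\tilde Y$. Minkowski's inequality in $L^2$ then gives $\mathbb E\Lambda^4\le\kappa^2(\mathbb E\Lambda^2)^2$.

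By the Paley–Zygmund inequality, $\Lambda^2\ge\frac12\mathbb E\Lambda^2$ with probability at least $1/(4\kappa^2)$. On this event, one of the four terms on the left of (5) has absolute value at least

$$\frac14\sqrt{\frac89}\,\frac{\eta^2\omega_t\|Z\|_S}{b}\ge\tau\omega_t\|Z\|_S.$$

All four values of $\zeta$ have the same law, so each reaches this level with probability at least $1/(16\kappa^2)$.

**Case 2: Assumption B.** Let $\Phi$ be the feature of the first example. Since its rank is at most one, $\Phi W^\top\Phi=\langle\Phi,W\rangle\Phi$. Fix the whole batch except the first label $y$. By (2), $\langle Z,W_{t+1}\rangle$ is a quadratic polynomial in $y$ with leading coefficient

$$q=\frac{\eta_t\eta_t'}{b^2}\langle\Phi,W\rangle\langle\Phi,Z\rangle.$$

With probability at least $1/2$, we have $|q|\ge\eta^2\omega_t\|Z\|_S/b^2$. The polynomial has absolute value at least $|q|(\nu/8)^2$ unless $y$ is within $\nu/8$ of one of its two complex roots. This exception has conditional probability at most $1/2$. ∎

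### A.2 Proof of Theorem 3.2

(a) Let $\mathcal R$ be the row space of $A_0$. We have $GA^\top=BAA^\top-A^\top$ and $B^\top G=B^\top BA-B^\top$. By induction, the columns of $B_t$ and the rows of $A_t$ lie in $\mathcal R$. Every combination of iterates therefore has rank at most $r$, and its squared distance to $I_n$ is at least $n-r$.

(b) In the singular bases of $\bar W$, write a checkpoint as $\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix}$ with $M_{11}$ of size $r\times r$. Then $\|M_{11}^{-1}\|_{\rm op}\le2/\varsigma$ and $\|M_{12}\|_{\rm op},\|M_{21}\|_{\rm op}\le h$. The rank is at most $r$, so $M_{22}=M_{21}M_{11}^{-1}M_{12}$. This block has norm at most $2h^2/\varsigma$. Now sum over checkpoints. ∎

### A.3 From Excitation to Approximation

Set $V_k=W_{t_k}/(\tau\omega_{t_k-1})$, with $V_k=0$ if the denominator vanishes. Put $m_j=\frac1K\sum_k\langle V_k,E_j\rangle^2$.

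**Lemma A.1.** *Suppose Assumption A or B holds. Fix $\varepsilon>0$ with $\gamma(\varepsilon)\le pK/32$. With probability at least $1-e^{-pK/16}$, the following is true. If all $\omega_{t_k-1}$ are positive and*

$$\sum_j\log\Big(1+\frac{8s_jm_j}{p\varepsilon^2}\Big)\le\frac{pK}6,\tag{6}$$

*then $\mathcal V$ has resolution $\varepsilon$.*

*Proof.* **Step 1: one target.** Fix $D$ with $\|D\|_F\le1$ and $SD\ne0$. Treat updates as vectors, and define

$$\mu=\frac{pK\varepsilon^2}8,\quad x_k=S^{1/2}V_k,\quad H_k=\mu I+\sum_{i\le k}x_ix_i^\top,\quad\phi_k=\langle SD,H_k^{-1}SD\rangle.$$

The ridge regression formula gives

$$\min_{V\in\mathcal V}\|S^{1/2}D-V\|_S^2\le\min_\alpha\Big(\Big\|SD-\sum_k\alpha_kx_k\Big\|_F^2+\mu\|\alpha\|_2^2\Big)=\mu\phi_K.\tag{7}$$

Let $q_k=H_{k-1}^{-1}SD$ and $Z_k=S^{1/2}q_k$. Both are $\mathcal F_{t_k-1}$-measurable. Call $k$ *successful* if $|\langle Z_k,W_{t_k}\rangle|\ge\tau\omega_{t_k-1}\|Z_k\|_S$. By Theorem 3.1, the number of successes stochastically dominates a $\mathrm{Binomial}(K,p)$ variable. By Chernoff's bound, it is at least $pK/2$ except with probability $e^{-pK/8}$.

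Assume this event and the two conditions of the lemma. For a successful $k$,

$$|\langle q_k,x_k\rangle|\ge\|Z_k\|_S=\|Sq_k\|_F\ge\langle Sq_k,D\rangle=\phi_{k-1}.$$

Write $h_k=\langle x_k,H_{k-1}^{-1}x_k\rangle$. The Sherman–Morrison formula gives

$$\phi_{k-1}-\phi_k=\frac{\langle q_k,x_k\rangle^2}{1+h_k}\ge0.$$

Hence $1/\phi_k-1/\phi_{k-1}\ge1/2$ whenever $k$ is successful and $h_k\le1$.

Next, $\prod_k(1+h_k)=\det(H_K/\mu)$. By Hadamard's inequality in the basis $(E_j)$ and by (6), the logarithm of this determinant is at most $pK/6$. So at most $pK/(6\log2)\le pK/4$ indices have $h_k>1$. At least $pK/4$ successful indices remain, and $1/\phi_K\ge pK/8$. By (7), $S^{1/2}D$ is within $S$-distance $\varepsilon$ of $\mathcal V$.

**Step 2: all targets.** Let $J=\{j:s_j>\varepsilon\}$. If $J$ is empty, the choice $V=0$ proves the lemma. Otherwise let $\mathcal B$ be the unit ball of $\operatorname{span}\{E_j:j\in J\}$. Choose a maximal $\varepsilon$-separated subset $\mathcal N\subset\mathcal B$ for the norm $\|S\cdot\|_F$.

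The ellipsoid $S\mathcal B$ has semi-axes $s_j>\varepsilon$. The open balls of radius $\varepsilon/2$ around the points of $S\mathcal N$ are disjoint and lie in $\frac32S\mathcal B$. Comparing volumes,

$$|\mathcal N|\le\prod_{j\in J}\frac{3s_j}\varepsilon\le\prod_{j\in J}\Big(1+\frac{s_j^2}{\varepsilon^2}\Big)^2\le e^{pK/16}.$$

By a union bound, the success event of Step 1 holds for all nonzero $D\in\mathcal N$, except with probability $e^{-pK/16}$. Under the conditions of the lemma, $S^{1/2}D$ is then within $2\varepsilon$ of $\mathcal V$ for every $D\in\mathcal B$.

Split an arbitrary $W$ into its components $W_J$ and $W_{J^c}$. By homogeneity, its $S$-distance to $\mathcal V$ is at most $2\varepsilon\|W_J\|_{S^{-1}}+\|W_{J^c}\|_S$. The inequality $(2x+y)^2\le5(x^2+y^2)$ completes the proof. ∎

### A.4 Proof of Theorem 4.1

We use $\log(1+x)\le\sqrt x$ twice. First, $\gamma(\varepsilon)\le\operatorname{tr}S/\varepsilon\le pK/32$. Second, (4) gives $\sum_jm_j\le\chi^2/\tau^2$. By Cauchy–Schwarz, the left side of (6) is at most

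$$\sum_j\sqrt{\frac{8s_jm_j}{p\varepsilon^2}}\le\frac{\chi}{\tau\varepsilon}\sqrt{\frac{8\operatorname{tr}S}p}\le\frac{\sqrt8}{32}pK<\frac{pK}6.$$

Lemma A.1 applies. ∎

### A.5 Proof of Theorem 4.2

Let $I_i$ be the indicator that $\|A_i\|_F,\|B_i\|_F\le R$. Define

$$\hat B_t=-\eta\sum_{i<t}(1-\eta\lambda)^{t-1-i}I_iG_iA_i^\top,\qquad\hat A_t=-\eta\sum_{i<t}(1-\eta\lambda)^{t-1-i}I_iB_i^\top G_i.$$

When the factors stay bounded by $R$,

$$W_t=\hat B_t\hat A_t+(1-\eta\lambda)^tB_tA_0.\tag{8}$$

The definition of resolution does not depend on the choice of eigenbasis. Choose each $E_j$ of the form $uv^\top$ in one module, where $u,v$ are unit eigenvectors of that module's $P,Q$. Their eigenvalues $\mu,\mu'$ satisfy $\mu\mu'=s_j$.

Each coordinate of $u^\top G_iA_i^\top$ equals $\langle G_i,uw^\top\rangle$ for a row $w^\top$ of $A_i$. Its conditional $L^4$ norm is at most $\sigma\sqrt{\mu\|Q\|_{\rm op}}\|w\|$. Apply Minkowski's inequality first to the sum of squared coordinates and then to the sum over $i$. Together with the symmetric argument, this gives

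$$\big(\mathbb E\|\hat B_t^\top u\|^4\big)^{1/4}\le\frac{\sigma R}\lambda\sqrt{\mu\|Q\|_{\rm op}},\qquad\big(\mathbb E\|\hat A_tv\|^4\big)^{1/4}\le\frac{\sigma R}\lambda\sqrt{\mu'\|P\|_{\rm op}}.$$

Since $\|P\|_{\rm op}\|Q\|_{\rm op}\le s_1$, Cauchy–Schwarz yields

$$\mathbb E\langle\hat B_t\hat A_t,E_j\rangle^2\le M^2s_j,\qquad M=\sigma^2R^2\sqrt{s_1}/\lambda^2.$$

For $s_j>0$, put $Y_j=\frac1{KM^2s_j}\sum_k\langle\hat B_{t_k}\hat A_{t_k},E_j\rangle^2$ and $a_j=s_j^2/\bar s_K^2$. Then $\mathbb EY_j\le1$. Under the conditions of the theorem, (8) gives

$$m_j\le\frac{2(M^2s_jY_j+e_j)}{\tau^2\rho^2},\qquad e_j\ge0,\qquad\sum_je_j\le(1-\eta\lambda)^{2t_1}R^4.$$

By the choice of $\varepsilon$, the left side of (6) is at most

$$\sum_j\log(1+\delta Y_ja_j)+\frac{s_1(1-\eta\lambda)^{2t_1}R^4}{M^2\bar s_K^2}.$$

The second term is at most $1$, by the condition on $t_1$. The first is at most

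$$\gamma(\bar s_K)+\delta\sum_j\frac{Y_ja_j}{1+a_j}.$$

The last sum has expectation at most $\gamma(\bar s_K)$, because $a_j/(1+a_j)\le\log(1+a_j)$. By Markov's inequality, with probability at least $1-\delta$ the total is at most $2\gamma(\bar s_K)+1\le pK/8$. Since $\varepsilon\ge\bar s_K$, Lemma A.1 applies.

For the final claim, fix an integer $J\ge1$. We have $\psi(j)/\psi(J)\le(J/j)^a$ for $j\le J$, and $\psi(j)/\psi(J)\le C_1J/j$ for $j>J$. Summing gives $\gamma(\psi(J))\le C_2J$, where $C_1,C_2\ge1$ depend only on $a,c$.

Take $J=\lfloor pK/(32C_2)\rfloor$. If $J\ge1$, then $\bar s_K\le\psi(J)\le(K/J)^a\psi(K)$. Otherwise $K$ is bounded, and $\bar s_K\le32\operatorname{tr}S/(pK)$ suffices. ∎

### A.6 Proof of Theorem 4.3

(a) By a dimension count, some nonzero $W\in\operatorname{span}\{E_1,\dots,E_{K+1}\}$ is $S$-orthogonal to the subspace. Its squared distance is

$$\|W\|_S^2\ge s_{K+1}\|W\|_F^2\ge s_{K+1}^2\|W\|_{S^{-1}}^2.$$

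(b) Let $n_j\in\mathbb R^K$ collect the $E_j$-coordinates of the $K$ Gaussian updates. A standard Gaussian $n\times K$ matrix has smallest singular value at least $\sqrt n-\sqrt K-x$, except with probability $e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $n=9K$ and $x=\sqrt K$, and also use Gaussian concentration for $\|n_1\|$. With probability at least $1-2e^{-K/2}$,

$$\|n_1\|\le2\sqrt K\qquad\text{and}\qquad\sum_{j=2}^{9K+1}\langle\alpha,n_j\rangle^2\ge K\|\alpha\|^2\ \text{ for all }\alpha.$$

Writing $y=\langle\alpha,n_1\rangle$, the squared error is at least $s_{9K+1}((1-y)^2+y^2/4)\ge s_{9K+1}/5$.

(c) Work in the eigenbases of $P$ and $Q$. Keeping the first $\lfloor k/2\rfloor$ rows and the first $\lfloor k/2\rfloor$ columns gives rank at most $k$. Each discarded entry has weight at most $(k/2)^{-2a}$, which proves the upper bound. For the lower bound, take $W=I_{2k}/\sqrt{2k}$ padded with zeros, and apply the Eckart–Young theorem to $P^{1/2}WQ^{1/2}$. ∎

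### A.7 Proof of Theorem 4.4

Assumption A gives $s_1\le\operatorname{tr}S\le\Gamma^2$. Since $F$ is convex, $\nabla F$ is $L$-Lipschitz with $L=\beta\Gamma^2$.

Write $U=(B,A)$, with the Euclidean norm, and $T_GU=(GA^\top,B^\top G)$. The operator $T_G$ is symmetric, and its eigenvalues are zero or plus or minus a singular value of $G$. Also $\langle U,T_GU\rangle=2\langle G,BA\rangle$. With $\Psi(U)=F(BA)+\frac\lambda2\|U\|^2$, we have

$$\nabla\Psi(U)=(\lambda+T_{\nabla F(BA)})U,\qquad U_{t+1}=U_t-\eta(\lambda+T_{G_t})U_t.$$

On the ball of radius $R$, the gradient $\nabla\Psi$ is Lipschitz with constant $\lambda+\Gamma+LR^2$. Define

$$a_0=\|A_0\|_F,\qquad L_0=2\Gamma+4La_0^2,\qquad\varrho=\min\Big\{a_0,\frac{g_0}{2L_0}\Big\},\qquad\delta_1=\frac{\varrho g_0^2}{256\,\Gamma a_0},$$

$$\lambda_0=\min\Big\{\Gamma,\frac{2\delta_1}{a_0^2}\Big\},\qquad\delta=\min\Big\{\delta_1,\frac{d^2}{32L}\Big\},\qquad R^2=\max\Big\{a_0^2,\frac{4\ell_0}\lambda\Big\}.$$

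Throughout, $\eta\le1$ is small in terms of these constants.

**Step 1: the factors stay bounded.** Convexity and nonnegativity give $\langle G_t,W_t\rangle\ge-\ell_0$. If $\eta\le\lambda/(\lambda+\Gamma)^2$, expanding the update yields

$$\|U_{t+1}\|^2\le(1-\eta\lambda)\|U_t\|^2+4\eta\ell_0.$$

Hence $\|U_t\|\le R$ for all $t$.

**Step 2: a band of levels without small gradients.** Suppose $\|U\|\le R$ and $F(0)-2\delta\le\Psi(U)\le F(0)-\delta$. Put $W=BA$. There are two cases.

*Case 1: $\|\nabla F(W)-\nabla F(0)\|_F\le d/2$.* All eigenvalues of $\lambda+T_{\nabla F(0)}$ have absolute value at least $d$, so $\|\nabla\Psi(U)\|\ge d\|U\|/2$. Moreover $\delta\le F(0)-F(W)\le\Gamma\|U\|^2/2$.

*Case 2: $\|\nabla F(W)-\nabla F(0)\|_F>d/2$.* Convexity and smoothness imply

$$D:=F(0)-F(W)+\langle\nabla F(W),W\rangle\ge\frac{\|\nabla F(W)-\nabla F(0)\|_F^2}{2L}\ge4\delta.$$

Therefore $\frac12\langle\nabla\Psi(U),U\rangle=D+\Psi(U)-F(0)\ge2\delta$.

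In both cases,

$$\|\nabla\Psi(U)\|\ge h:=\min\Big\{\frac d2\sqrt{\frac{2\delta}\Gamma},\ \frac{4\delta}R,\ \frac{g_0}2\Big\}.$$

**Step 3: descent on all time intervals.** Write $\Psi_t=\Psi(U_t)$. By Step 1 and smoothness,

$$\Psi_{t+1}\le\Psi_t-\eta\|\nabla\Psi(U_t)\|^2+\eta\xi_t+C_1\eta^2,\qquad|\Psi_{t+1}-\Psi_t|\le C_1\eta.$$

Here the $\xi_t$ are martingale differences with $|\xi_t|\le C_1$, and $C_1$ depends only on $\Gamma,L,R$.

By Azuma's inequality, a sum of $n$ consecutive $\xi_t$ exceeds $nh^2/4+\delta/(2\eta)$ with probability at most $\exp(-h^2\delta/(4C_1^2\eta))$. Take $C_1\eta\le h^2/4$ and a union bound over intervals. With probability at least $1-N^2e^{-c/\eta}$, every interval $[s,t)\subset[0,N)$ on which $\|\nabla\Psi(U_i)\|\ge h$ satisfies

$$\Psi_t\le\Psi_s-\frac\eta2\sum_{i=s}^{t-1}\|\nabla\Psi(U_i)\|^2+\frac\delta2.\tag{9}$$

Assume this event.

**Step 4: the run gets below the band.** Since $B_0=0$, we have $\|\nabla\Psi(U_0)\|\ge g_0$. Within distance $\varrho$ of $U_0$, the gradient has norm at least $g_0/2$, and each step has length at most $4\eta\Gamma a_0$. So the run remains there until $t_0=\lfloor\varrho/(4\eta\Gamma a_0)\rfloor$. For small $\eta$, we have $\eta t_0\ge\varrho/(8\Gamma a_0)$. By (9),

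$$\Psi_{t_0}\le F(0)+\frac{\lambda a_0^2}2-4\delta_1+\frac\delta2\le F(0)-2\delta.$$

**Step 5: the run never crosses back.** Suppose $t\in(t_0,N]$ is the first time after $t_0$ with $\Psi_t>F(0)-\delta$. Let $s-1$ be the last earlier time with $\Psi_{s-1}\le F(0)-2\delta$. If $C_1\eta<\delta/2$, then $\Psi_s<F(0)-3\delta/2$, so $s<t$. The iterates on $[s,t)$ lie in the band of Step 2. Now (9) gives $\Psi_t<F(0)-\delta$, a contradiction.

**Step 6: conclusion.** For $t_0\le t\le N$, convexity gives

$$\delta\le F(0)-F(W_t)\le-\langle\nabla F(0),W_t\rangle.$$

Apply the smoothness inequality along the line through $0$ and $Z$, and use $F\ge0$. This gives $\langle\nabla F(0),Z\rangle^2\le2\beta\ell_0\|Z\|_S^2$ for all $Z$. Hence

$$\omega_t\ge\rho:=\frac{\delta}{\sqrt{2\beta\ell_0}},\qquad\|W_t\|_F\le\frac{R^2}2.$$

Choose $C$ large enough that $t_1>C/\eta$ implies $t_1-1\ge t_0$. Then (4) holds with $\chi=R^2/(2\rho)$. By Theorem 4.1, outside a further event of probability $e^{-pK/16}$, the space $\mathcal V$ has resolution $O(b/(\eta^2K))$. Finally, combine (3) with $F(V)-F(W^*)\le\frac\beta2\|V-W^*\|_S^2$. ∎
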